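# Hardness for P and Distribution-Free Learning from Compression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove worst-case hardness and learning results for the Minimum Circuit Size Problem ($\mathsf{MCSP}$) and the time-bounded Kolmogorov complexity problem ($\mathsf{MK}^t\mathsf{P}$). For the latter, $t(N)=N^d$ with any fixed integer $d\ge2$. The programming system must be *additive*: running one program after another adds their lengths and running times, up to lower-order terms. We show:

**Hardness of $\mathsf{MK}^t\mathsf{P}$ for $\mathsf{P}$.** Every function in $\mathsf{P/poly}$ is a majority of polynomially many non-uniform projections of $\mathsf{MK}^t\mathsf{P}$ and its complement. In particular, if $\mathsf{MK}^t\mathsf{P}\in\mathsf{TC}^0$ then $\mathsf{P/poly}=\mathsf{TC}^0$.

**Hardness of $\mathsf{MCSP}$ for $\mathsf{P}$ under Linear-Depth Reductions.** Every circuit of size $s$ on $n$ inputs is equivalent to a threshold circuit with $\mathsf{MCSP}$ gates of size $\mathrm{poly}(s)$ and depth $O(n)$, however large $s$ is.

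**Distribution-Free Learning.** With an oracle for $\mathsf{MK}^t\mathsf{P}$, circuits are agnostically learnable in polynomial time, from random examples, under every distribution. With an oracle for $\mathsf{MCSP}$, size-$s$ circuits are PAC learnable under every distribution from $s\cdot\mathrm{poly}(n,1/\varepsilon)$ examples in time $\mathrm{poly}(2^n,1/\varepsilon)$.

**Refutation.** With an oracle for $\mathsf{MCSP}$, random 3-CNF formulas of large constant clause density can be refuted in randomized polynomial time.

Oliveira and Santhanam asked whether $\mathsf{MCSP}\in\mathsf{TC}^0$ implies $\mathsf{P/poly}=\mathsf{TC}^0$. The first result settles the analogous question for $\mathsf{MK}^t\mathsf{P}$. For $\mathsf{MCSP}$ we reach linear depth, and constant depth remains open.

## 1 Introduction

What can be done with an algorithm that tells us how far a string can be compressed? One well-known answer is that it lets us learn. Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16] turned an algorithm for $\mathsf{MCSP}$ into a learner for Boolean circuits. Oliveira and Santhanam [OS17] observed that the resulting hypothesis has constant depth, apart from its calls to $\mathsf{MCSP}$. A fast parallel algorithm for $\mathsf{MCSP}$ would therefore parallelize every efficient computation on most inputs.

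Both conclusions concern the uniform distribution, and the learner needs membership queries. To get worst-case hardness, [OS17] used random self-reducibility. This is available for $\mathsf{NC}^1$ and the determinant, but is not known for $\mathsf{P}$. They left hardness for all of $\mathsf{P}$ as an open problem.

Worst-case hardness and learning in Valiant's model face the same difficulty: both require prediction under an *arbitrary* distribution. The natural test compresses the examples together with a proposed labeling, and checks whether the labels came almost for free. But the examples are much longer than the labels, and they may have structure of their own. A small uncertainty about that structure hides the contribution of the labels.

We give two ways around this difficulty. The first uses exact values of the complexity measure to cancel the cost of the examples.

**Lemma 1 (Marginal Cost Lemma, Informal Version).** *Fix an additive programming system and any list of examples. Append a random number of random labelings to the list. Then one more random labeling raises the time-bounded Kolmogorov complexity by almost its full length, in expectation. A labeling computed by a small circuit raises it by little more than the description length of that circuit.*

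A version of this lemma holds for circuit size, but its truth tables are exponentially long in the length of an example. Our second method avoids that cost. It pays for the examples in full, and shows that a long sequential computation produces enough pseudorandom bits to cover the payment.

### 1.1 Summary of Results

Circuit classes are non-uniform throughout. Every statement about $\mathsf{MK}^t\mathsf{P}$ assumes $t(N)=N^d$ for a fixed integer $d\ge2$, and an additive programming system (Definition 1).

**Hardness of Time-Bounded Kolmogorov Complexity.** Our first reduction has a very simple form. Each query consists of the input and hardwired bits, and one majority gate combines the answers.

**Theorem 1 (Informal Version).** *$\mathsf{MK}^t\mathsf{P}$ is hard for $\mathsf{P/poly}$ under truth-table reductions computable in $\mathsf{TC}^0$.*

Thus $\mathsf{MK}^t\mathsf{P}\notin\mathsf{NC}$ unless $\mathsf{P}\subseteq\mathsf{NC}$. No cryptographic or average-case assumption is involved.

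**Hardness of the Minimum Circuit Size Problem.** For $\mathsf{MCSP}$, the depth of the reduction depends on the input length, but not on the length of the computation.

**Theorem 2 (Informal Version).** *$\mathsf{MCSP}$ is hard for $\mathsf{P/poly}$ under adaptive reductions computed by threshold circuits of polynomial size and depth $O(n)$. So is every natural property useful against circuits of size $\Omega(2^\ell/\ell)$ on $\ell$ variables.*

For example, suppose $\mathsf{MCSP}\in\mathsf{NC}$. Then iterating any efficient map on $n$-bit strings $n^{100}$ times can be done, on every input, in polynomial size and depth $n\cdot\mathrm{polylog}(n)$. This would rule out the non-parallelizing languages used to construct time-lock puzzles [BGJ+16].

**Distribution-Free Learning.** The next two learners are uniform algorithms. They make no membership queries and assume nothing about the distribution of the examples.

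**Theorem 3 (Informal Version).** *If $\mathsf{MK}^t\mathsf{P}\in\mathsf{BPP}$, then polynomial-size circuits are agnostically PAC learnable in polynomial time. If $\mathsf{MCSP}\in\mathsf{BPP}$, then circuits of size $s$ are PAC learnable from $s\cdot\mathrm{poly}(n,1/\varepsilon)$ examples in time $\mathrm{poly}(2^n,1/\varepsilon)$.*

In the second statement the number of examples is nearly optimal in $s$. Exhaustive search reaches that sample size in time $2^{O(s\log s)}$.

**Refuting Random Formulas.** The circuit version of Lemma 1 runs in polynomial time when examples have logarithmic length. Clauses of a formula are examples of this kind.

**Theorem 4 (Informal Version).** *If Feige's random 3-SAT hypothesis holds against randomized algorithms, then $\mathsf{MCSP}\notin\mathsf{BPP}$.*

### 1.2 Related Work

#### 1.2.1 Hardness of Compression Problems

The closest earlier result is in [OS17]: every function in $\mathsf{P/poly}$ can be weakly approximated, under the uniform distribution, by constant-depth circuits with $\mathsf{MCSP}$ gates. Worst-case hardness for $\mathsf{NC}^1$ under $\mathsf{TC}^0$ reductions follows. Golovnev et al. [GII+19] obtained $\mathsf{AC}^0$ reductions. Allender and Hirahara [AH19] proved that the related problem $\mathsf{MKTP}$ is hard for $\mathsf{DET}$ under $\mathsf{NC}^0$ reductions. These classes lie inside $\mathsf{NC}^2$, so the results say nothing against efficient parallel algorithms.

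Under randomized polynomial-time reductions, $\mathsf{MCSP}$ is hard for $\mathsf{SZK}$ [AD14]. $\mathsf{NP}$-hardness is known for its multi-output and partial variants [ILO20, Hir22]. For $\mathsf{MCSP}$ itself it is known under assumptions, with quasi-polynomial-time reductions [HI25]. A recent search-to-decision reduction [StD27] uses an $\mathsf{MCSP}$ oracle to construct small circuits for a given truth table. We are not aware of an earlier unconditional proof that $\mathsf{MCSP}$ or $\mathsf{MK}^t\mathsf{P}$ is hard for $\mathsf{P}$ in the worst case under depth-bounded reductions.

#### 1.2.2 Learning and Refutation

Learning from random examples is known to follow from the average-case easiness of $\mathsf{NP}$, or of Kolmogorov complexity, when the examples are efficiently samplable [HN21, GKLO22, GK23]. See [GNO26] for a survey. Hirahara and Nanashima [HN21] also gave an oracle relative to which average-case easiness of $\mathsf{NP}$ does not yield distribution-free learning. Theorem 3 removes samplability by starting from a worst-case algorithm for the exact problem.

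Distinguishing true labels from random ones is a known route to learning [Vad17, KL18], and we follow it. Hirahara and Santhanam [HS17] proved the analogue of Theorem 4 for $\mathsf{MKTP}$.

### 1.3 Main Techniques

#### 1.3.1 Overview

**Appending Random Strings.** Weak symmetry of information [Hir21] says that a random suffix raises time-bounded complexity. It uses an easiness assumption and loses a polynomial in the time bound. That loss would be fatal here, because extra time may compress the examples further. We use a telescoping sum, which involves no such loss.

**Hybrid Arguments, Min-Max and Boosting.** A hybrid argument [Yao82] turns a gap in cost into a weak predictor. We strengthen predictors non-uniformly with the min-max theorem, which [OS17] applied to distinguishers. We strengthen them uniformly by boosting [Sch90, KK09, Fel10].

**Next-Block Pseudoentropy.** The generator behind Theorem 2 uses Goldreich–Levin bits [GL89]. It extracts across independent copies one block at a time, as in Haitner, Reingold and Vadhan [HRV10].

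#### 1.3.2 Sketch of Proofs

**Lemma 1.** Many random labelings together contain far more information than the examples do. By counting, their total cost is close to their total length. Hence a typical one is expensive, whatever the examples are.

**Theorems 1, 3 and 4.** To predict a label, we try both values and prefer the one that compresses better. This has an advantage under every distribution, so a majority of such predictors is correct on every input. For Theorem 4, the labels are the signs of the literals, and a satisfying assignment makes them cheaper.

**Theorem 2.** Divide the gates of a circuit into dyadic intervals. Call an interval hard on an input if our shallow circuits cannot compute its values from the earlier values. Each hard interval yields pseudorandom bits. If a typical input had many more than $n$ hard intervals, these bits would form a pseudorandom truth table with a small circuit, and $\mathsf{MCSP}$ would detect it. So there are $O(n)$ hard intervals, and the computation can be crossed in $O(n)$ jumps.

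## 2 Preliminaries and Notation

Logarithms are in base two. The parameters $s$ and $m$ are assumed to exceed a suitable constant. For a bit $b$, we write $b^*=2b-1$.

### 2.1 Circuits and Natural Properties

An ordinary *circuit* has arbitrary gates of fan-in two, and its size is its number of gates. Let $\mathsf{CC}(f)$ be the minimum size of a circuit for $f$. Given a truth table $f$ and an integer $\theta$, $\mathsf{MCSP}$ asks whether $\mathsf{CC}(f)\le\theta$. We use two classical bounds.

**Fact 1** ([Sha49, Lup58]).

1. *For $S\ge\nu$, at most $2^{S(\log S+O(1))}$ functions of $\nu$ variables have circuits of size at most $S$.*
2. *Every function of $\nu$ variables has a circuit of size $(1+o(1))2^\nu/\nu$.*

A property $R$ of Boolean functions is *$\kappa$-natural* if, for all large $\ell$, it contains at least half of the functions of $\ell$ variables and none with $\mathsf{CC}(f)\le2^\ell/(\kappa\ell)$. We impose no constructivity condition, since $R$ will be an oracle. By Fact 1, a single $\mathsf{MCSP}$ query decides a $2$-natural property.

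An *$R$-circuit* has NOT gates, unbounded fan-in AND, OR and majority gates, and gates that test a truth table for membership in $R$. Its size is its number of wires. Recall that majority gates compute parity in constant depth and polynomial size.

### 2.2 Time-Bounded Kolmogorov Complexity

A programming system assigns an output and a running time to each halting binary program. Let $\mathsf K^\tau(z)$ be the least length of a program that outputs $z$ within $\tau$ steps. Exact values depend on the system, and we need the following property.

**Definition 1 (Additive Systems).** A system is *additive* if the empty program outputs the empty string in constant time, and every multitape Turing machine $A$ has a constant $c_A$ with the following property. Whenever $A(z,a)$ outputs $z'$ within $T\ge|z|+|a|+2$ steps, for every $\tau$ we have
$$\mathsf K^{\tau+c_AT\log T}(z')\le \mathsf K^\tau(z)+|a|+c_A\log(|a|+2).$$

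For example, take programs to be lists of self-delimiting instructions for a three-tape machine with a separator symbol. An instruction moves a head, writes a symbol, makes a conditional relative jump, or writes a literal string $a$. The last kind takes $|a|+O(\log|a|)$ bits and $|a|$ steps. A program halts when control reaches the position just after its last instruction. Its output is the maximal binary word immediately to the left of the first head.

This system is additive. To a program for $z$, append an instruction that writes $a$, followed by fixed code that simulates $A$ in $O(T\log T)$ steps [HS66]. The simulation keeps its own end markers, so it need not erase the tapes. Our proofs do not cover systems in which composition multiplies the running time of the first program.

Fix an additive system and an integer $d\ge2$. Put $t(N)=N^d$ and $\mathsf K(z)=\mathsf K^{t(|z|)}(z)$, and define
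$$\mathsf{MK}^t\mathsf{P}=\{(z,\theta):\mathsf K(z)\le\theta\}.$$
Applying Definition 1 to the empty string gives $\mathsf K(z)\le2|z|$ for all long enough $z$.

### 2.3 Learning Algorithms

An *agnostic learner* for size-$s$ circuits receives independent examples $(x,b)$ from an arbitrary distribution on $\{0,1\}^n\times\{0,1\}$. With probability at least $2/3$, it outputs a hypothesis whose error exceeds that of the best size-$s$ circuit by at most $\varepsilon$. A *PAC learner* must do so only when the labels are given by a size-$s$ circuit. If a learner has an oracle, its hypothesis may use that oracle, and must be evaluable within the learner's time bound.

**Fact 2** (Boosting [Sch90]). *Suppose a class has a weak learner that, under every distribution, uses $m$ examples and achieves error at most $1/2-\gamma$ with probability at least $2/3$. Then the class has a PAC learner that uses $m\cdot\mathrm{poly}(1/\gamma,1/\varepsilon)$ examples. Its running time is polynomial in $1/\gamma$, $1/\varepsilon$ and the time to run the weak learner and evaluate its hypotheses.*

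## 3 The Marginal Cost of a Labeling

### 3.1 The Marginal Cost Lemma

Let $n\le s\le m$, and let $\bar x=(x_1,\dots,x_m)$ be a list of $n$-bit strings. Put $q=3mn$ and $P=m^{c_0}$, where $c_0$ is a large constant. Write $\langle u\rangle$ for $u$ padded with zeros to length $P$.

Choose $k\in\{0,\dots,q-1\}$ and $r_1,\dots,r_q\in\{0,1\}^m$ uniformly and independently. For $0\le j\le q$ and $b\in\{0,1\}^m$, define
$$z_j=\langle x_1\cdots x_m\rangle\langle r_1\rangle\cdots\langle r_j\rangle,\qquad \Phi_{\mathsf K}(\bar x,b)=\mathsf K(z_k\langle b\rangle)-\mathsf K(z_k).$$
All these strings have length at most $N=(q+1)P=\mathrm{poly}(m)$.

**Lemma 2 (Marginal Cost Lemma).** *For every $\bar x$ the following hold.*

1. *If $u\in\{0,1\}^m$ is uniform, then $\mathbb E\,\Phi_{\mathsf K}(\bar x,u)\ge m-1$.*
2. *If a circuit $C$ of size $s$ has $C(x_j)\ne b_j$ for exactly $e$ indices $j$, then for all random choices*
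$$\Phi_{\mathsf K}(\bar x,b)\le\log\binom me+O(s\log s+\log m).$$

*Proof.* (1) Definition 1 gives $\mathsf K(z_0)\le mn+O(\log m)\le2mn$. The string $z_q$ is uniform over $2^{qm}$ possibilities. Hence $\Pr[\mathsf K(z_q)\le qm-i]\le2^{1-i}$ for every $i\ge1$, and so $\mathbb E\,\mathsf K(z_q)\ge qm-2$. For each $j$, the string $z_j\langle u\rangle$ is distributed as $z_{j+1}$. Therefore
$$\mathbb E\,\Phi_{\mathsf K}(\bar x,u)=\frac{\mathbb E\,\mathsf K(z_q)-\mathsf K(z_0)}q\ge m-\frac{2+2mn}{3mn}\ge m-1.$$

(2) Let $a$ encode $n,m,e$, the circuit $C$, and the rank of the set of errors among the $e$-subsets of $[m]$. Then $|a|\le\log\binom me+O(s\log s+\log m)$.

A fixed machine, given $z_k$ and $a$, reads $\bar x$, evaluates $C$, corrects the errors and outputs $z_k\langle b\rangle$. Choose $c_0$ so that computing $b$ takes at most $P$ steps. The machine then runs in time $T=O(|z_k|)$, and
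$$c_AT\log T=O(|z_k|\log m)\le P|z_k|\le t(|z_k|+P)-t(|z_k|).$$
So the longer string comes with enough extra time, and Definition 1 gives the bound. ∎

We next prove the version for circuits. A circuit for a truth table returns one bit per evaluation, so we cannot afford to read an example out of it. We make the example part of the address instead.

Let $\bar y=(y_1,\dots,y_m)$ be *distinct* $n$-bit strings, and now put $q=n\lceil\log(mn)\rceil^2$. Since $m\le2^n$, we have $\log q=O(\log n)$. For $k\le q$ and $r_1,\dots,r_k\in\{0,1\}^m$, define a function of a $\lceil\log(q+1)\rceil$-bit integer $i$ and an $n$-bit string $y$:
$$F[r_1,\dots,r_k](i,y)=\begin{cases}1&\text{if }y=y_j\text{ for some }j\text{ and }i=0,\\ r_i[j]&\text{if }y=y_j\text{ and }1\le i\le k,\\0&\text{otherwise.}\end{cases}$$
Its truth table has length $2^n\mathrm{poly}(n)$. With $k<q$ and the $r_i$ random as before, let
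$$\Phi_{\mathsf{CC}}(\bar y,b)=\mathsf{CC}(F[r_1,\dots,r_k,b])-\mathsf{CC}(F[r_1,\dots,r_k]).$$

**Lemma 3 (Marginal Cost Lemma for Circuits).** *For every $\bar y$ the following hold, where $o(1)$ refers to $m\to\infty$.*

1. *If $u$ is uniform, then $\mathbb E\,\Phi_{\mathsf{CC}}(\bar y,u)\ge(1-o(1))\,m/\log(mn)$.*
2. *If a circuit $C$ of size $\sigma$ has $C(y_j)=b_j$ for all $j$, then $\Phi_{\mathsf{CC}}(\bar y,b)\le\sigma+O(\log n)$ for all random choices.*
3. *Changing one bit of $b$ changes $\Phi_{\mathsf{CC}}(\bar y,b)$ by $O(n)$.*

*Proof.* (1) A DNF shows that the function with $k=0$ has size $O(mn)$. The function $F[r_1,\dots,r_q]$ is uniform over $2^{qm}$ possibilities. By Fact 1, its expected complexity is at least $(1-o(1))qm/\log(qm)$. Telescoping gives
$$\mathbb E\,\Phi_{\mathsf{CC}}(\bar y,u)\ge(1-o(1))\frac m{\log(qm)}-O\!\left(\frac m{\log^2(mn)}\right).$$
Finally, $\log(qm)=(1+o(1))\log(mn)$.

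(2) Take a minimum circuit for $F=F[r_1,\dots,r_k]$. Compute the bit $\chi=[i=k+1]$, and set $i'=0$ if $\chi=1$ and $i'=i$ otherwise. Then
$$F[r_1,\dots,r_k,b](i,y)=F(i',y)\wedge(\neg\chi\vee C(y)).$$
This uses one copy of the minimum circuit, one copy of $C$, and $O(\log q)$ further gates.

(3) The two truth tables differ in one entry. ∎

### 3.2 From Costs to Predictors

Let $\Phi(\bar x,b)$ be a bounded cost function, with internal randomness independent of its arguments. Let $\mathcal D$ be a distribution on labeled examples.

We define a random predictor $G$. Draw $(x_1,b_1),\dots,(x_m,b_m)$ from $\mathcal D$, a uniform $u\in\{0,1\}^m$, a uniform $i\in[m]$, and the randomness of $\Phi$. Write $\bar x[x]$ for $\bar x$ with $x_i$ replaced by $x$, and set
$$G(x)=\Phi(\bar x[x],\,b_{<i}\,0\,u_{>i})-\Phi(\bar x[x],\,b_{<i}\,1\,u_{>i}).$$

**Lemma 4 (Hybrid Predictor).** *If $\mathbb E\,\Phi(\bar x,u)-\mathbb E\,\Phi(\bar x,b_1\cdots b_m)\ge\Gamma$, then $\mathbb E_G\,\mathbb E_{(x,b)\sim\mathcal D}[b^*G(x)]\ge2\Gamma/m$.*

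*Proof.* Let $\phi_j=\mathbb E\,\Phi(\bar x,b_{\le j}u_{>j})$. The bit $u_j$ differs from $b_j$ with probability $1/2$, independently of everything else. Hence $\phi_{j-1}-\phi_j=\frac12\mathbb E[b_j^*G(x_j)\mid i=j]$. Given $i=j$, the function $G$ is independent of $(x_j,b_j)$. Average over $j$ and use $\phi_0-\phi_m\ge\Gamma$. ∎

## 4 Hardness of Time-Bounded Kolmogorov Complexity

**Theorem 5 ($\mathsf{MK}^t\mathsf{P}$ is hard for $\mathsf{P/poly}$).** *Fix an additive system and $t(N)=N^d$ with $d\ge2$. Let $f\colon\{0,1\}^n\to\{0,1\}$ have a circuit of size $s\ge n$. Then $f(x)$ is the majority of $\mathrm{poly}(s)$ bits, each of the form $[\mathsf K(\alpha x\beta)\le\theta]$ or its negation. The strings $\alpha,\beta$ have length $\mathrm{poly}(s)$, and $\alpha,\beta,\theta$ do not depend on $x$.*

*Proof.* Let $m=\lceil cs\log s\rceil$ for a large constant $c$, and take $P$ and $N$ as in Lemma 2. Let $\mathcal G$ be the finite set of functions
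$$G(x)=\mathsf K(\alpha x\beta0\beta')-\mathsf K(\alpha x\beta1\beta'),$$
where the arguments of $\mathsf K$ have length between $P$ and $N$. Each satisfies $|G|\le2N$.

Fix any distribution $D$ on $\{0,1\}^n$, and label its samples by $f$. By Lemma 2 with $e=0$, the hypothesis of Lemma 4 holds with
$$\Gamma=m-1-O(s\log s)\ge m/2.$$
In the resulting predictor the two terms $\mathsf K(z_k)$ cancel, so the predictor belongs to $\mathcal G$. Thus for every $D$, some $G\in\mathcal G$ has $\mathbb E_{x\sim D}[f(x)^*G(x)]\ge1$.

By the min-max theorem, there is a distribution on $\mathcal G$ with $\mathbb E_G[f(x)^*G(x)]\ge1$ for *every* $x$. Draw $L=O(N^2n)$ functions from it. By Hoeffding's inequality and a union bound, some choice $G_1,\dots,G_L$ satisfies $f(x)^*\sum_jG_j(x)>0$ for all $x$.

For integers $K_0,K_1\in[0,2N]$, we have
$$K_0-K_1=\sum_{\theta=0}^{2N}\big([K_1\le\theta]+[K_0>\theta]-1\big).$$
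Apply this identity to each $G_j$. The sum $\sum_jG_j(x)$ is positive exactly when more than half of the $2L(2N+1)$ bracketed bits equal one. ∎

**Corollary 1.** *In the setting of Theorem 5, let $\mathfrak C$ be one of $\mathsf{TC}^0$, $\mathsf{NC}^1$, $\mathsf{L/poly}$ and $\mathsf{NC}$. If $\mathsf{MK}^t\mathsf{P}\in\mathfrak C$, then $\mathsf{P/poly}=\mathfrak C$.*

*Proof.* Each of these classes is closed under projections, negations and majorities of polynomial fan-in. ∎

## 5 Hardness of the Minimum Circuit Size Problem

**Theorem 6 (Hardness under linear-depth reductions).** *Let $R$ be $\kappa$-natural for a constant $\kappa\ge1$. Every $f\colon\{0,1\}^n\to\{0,1\}$ with a circuit of size $s\ge n$ is computed, on all inputs, by an $R$-circuit of size $\mathrm{poly}(s)$ and depth $O(n)$. The implied constants depend only on $R$.*

The theorem applies to $\mathsf{MCSP}$. Since $\kappa$ is arbitrary, it also applies if circuit size is measured over another finite complete basis, or by wires as in [OS17].

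### 5.1 A Lemma About Decoding in Constant Depth

We need the Goldreich–Levin theorem for several output bits. We include the proof to keep track of depth.

**Lemma 5** (after [GL89]). *Let $T(y,Q,v)$ be an $R$-circuit of size $\sigma$ and constant depth, where $Q\in\mathbb F_2^{h\times k}$ and $v\in\mathbb F_2^h$. For every $\alpha>0$ there is a distribution over constant-depth $R$-circuits of size $\mathrm{poly}(\sigma,k,2^h,1/\alpha)$, each mapping $y$ to a list of strings, with the following property. If $y$ and $w\in\mathbb F_2^k$ satisfy*
$$\Big|\Pr_Q[T(y,Q,Qw)=1]-\Pr_{Q,v}[T(y,Q,v)=1]\Big|\ge\alpha,$$
*then the list contains $w$ with probability at least $1/2$.*

*Proof.* For nonzero $a\in\mathbb F_2^h$, define a randomized function $P_a(r)$. It chooses $Q$ uniformly subject to $a^{\mathsf T}Q=r$, chooses $v$ uniformly, and returns $T(y,Q,v)(-1)^{a\cdot v}$. By orthogonality of characters,
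$$\Pr_Q[T(y,Q,Qw)=1]-\Pr_{Q,v}[T(y,Q,v)=1]=\sum_{a\ne0}\mathbb E_r\big[P_a(r)(-1)^{r\cdot w}\big].$$
So for some $a$, the corresponding summand $\beta$ has $|\beta|\ge\alpha2^{-h}$.

Let $l$ be least such that $2^l-1\ge2k4^h/\alpha^2$. Choose $r_1,\dots,r_l\in\mathbb F_2^k$ uniformly, and put $r_S=\sum_{j\in S}r_j$ for nonempty $S\subseteq[l]$. Use fresh randomness in every call to $P_a$. For each coordinate $p$, the variables $P_a(r_S+e_p)(-1)^{r_S\cdot w}$ are pairwise independent, lie in $[-1,1]$, and have mean $\beta(-1)^{w_p}$. By Chebyshev's inequality, their sum has the sign of this mean except with probability $1/(2k)$.

Try in parallel every $a$, both signs of $\beta$, and all values of the $l$ bits $r_j\cdot w$. Each choice gives one list entry. With probability at least $1/2$, the correct choice gives $w$. Once the randomness is fixed, each output bit is a threshold of parallel copies of $T$. ∎

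### 5.2 Computations Have Few Hard Intervals

Add dummy gates so that $s=2^h$, and number the gates in topological order. A *dyadic interval* is a set $\{a2^j+1,\dots,(a+1)2^j\}\subseteq[s]$. For such an interval $I$, let $w_I(x)$ be the values of its gates on input $x$. Let $w_{<I}(x)$ be the values of all earlier gates.

A *solver* for $I$ is an $R$-circuit. It *solves* $x$ if it maps $(x,w_{<I}(x))$ to $w_I(x)$. Given the correct earlier values, a candidate for $w_I(x)$ can be verified in constant depth, by checking every gate against its two inputs. Hence polynomially many solvers can be merged into one that solves every input solved by any of them. The merge adds constant depth.

**Lemma 6 (Few Hard Intervals).** *Let $A=45\kappa$. For every distribution $D$ on $\{0,1\}^n$ there are solvers $S_I$ of size $\mathrm{poly}(s)$ and constant depth such that*
$$\mathbb E_{x\sim D}\big[\#\{I: S_I\text{ does not solve }x\}\big]\le An.$$
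*The solvers for intervals of length one solve every input.*

*Proof.* For an interval of length one, evaluate its gate. For the other intervals, call a solver *basic* if it has size at most $s^{c_1}$ and depth at most $c_1$. The constant $c_1$ is fixed at the end of the proof.

For each $I$, start with $H_I=\{0,1\}^n$. While some basic solver solves a subset of $H_I$ of probability at least $s^{-18}$, select it and remove the inputs it solves from $H_I$. At most $s^{18}$ solvers are selected. Merge them to obtain $S_I$, which solves every input outside $H_I$. At termination,
$$\text{no basic solver solves a subset of }H_I\text{ of probability at least }s^{-18}.\tag{1}$$

Fix one of the $h$ lengths $2,4,\dots,s$. Let $I_1,\dots,I_J$ be the intervals of that length, in order, and put $p_j=D(H_{I_j})$. It suffices to prove $\sum_jp_j\le An/h$. Suppose that this fails.

**The generator.** Put $\rho=s^4$ and $M=s^{12}$. Let $\lambda_j=\lfloor p_j\rho h/4\rfloor$ if $p_j\rho\ge s$, and $\lambda_j=0$ otherwise. Then
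$$\sum_j\lambda_j\ge A\rho n/4-s^2h\ge A\rho n/5.$$
Decrease some of the $\lambda_j$ so that their sum $\lambda$ is a power of two with $A\rho n/10\le\lambda\le s^6$.

For $j\in[J]$ and $u\in[\rho]$, choose independent uniform matrices $Q_{j,u}\in\mathbb F_2^{h\times|I_j|}$ and $E_j\in\mathbb F_2^{\lambda_j\times\rho h}$. Draw independent inputs $x_{g,u}\sim D$ for $g\in[M]$ and $u\in[\rho]$. Define the segments
$$Y_{g,j}=E_j\cdot\big(Q_{j,1}w_{I_j}(x_{g,1}),\ \dots,\ Q_{j,\rho}w_{I_j}(x_{g,\rho})\big).$$
We call the $\rho$ components of the vector on the right its *slots*. Let $Y$ be the concatenation of the segments in lexicographic order of $(g,j)$. It is a truth table of length $2^\ell=M\lambda$, and $\ell\le18h$.

**The table has a small circuit.** Each of the $\rho n$ bits of $(x_{g,1},\dots,x_{g,\rho})$ is a function of $g$. By Fact 1, each has a circuit of size $2M/\log M$. From these bits, $O(s^{11})$ gates compute all the segments of group $g$ and select the requested position. Since $\log M=12h$,
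$$\mathsf{CC}(Y)\le\frac{3\rho nM}{\log M}=\frac{\rho nM}{4h}=\frac{A\rho nM}{180\kappa h}\le\frac{2^\ell}{\kappa\ell}.$$
So $R$ always rejects $Y$, while it accepts a uniform table with probability at least $1/2$.

**Isolating one segment.** Let $Z_i$ agree with $Y$ on the first $i$ segments and be uniform afterwards. For some $i$,
$$\Pr[Z_{i-1}\in R]-\Pr[Z_i\in R]\ge\frac1{2MJ}.$$
Let the $i$-th segment be $Y_{g,j}$, and write $I=I_j$. Necessarily $\lambda_j>0$, so $p_j\rho\ge s$.

For $0\le u\le\rho$, define $V_u$ like $Z_i$, with one change in the computation of $Y_{g,j}$. Each slot $u'\le u$ with $x_{g,u'}\in H_I$ is replaced by $h$ fresh uniform bits. Thus $V_0=Z_i$.

We claim that $V_\rho$ is $2^{-\Omega(s)}$-close to $Z_{i-1}$. By a Chernoff bound, at least $p_j\rho/2$ slots are replaced, except with probability $e^{-s/8}$. In that case the number of fresh bits exceeds $\lambda_j$ by at least $p_j\rho h/4\ge s/4$. The matrix $E_j$ is independent of which slots are replaced. So its columns at the fresh bits have rank $\lambda_j$, except with probability $2^{-s/4}$. When they do, the segment is uniform conditioned on all inputs and all matrices. This proves the claim.

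**Isolating one input.** It follows that for some $u$,
$$\Pr[V_u\in R]-\Pr[V_{u-1}\in R]\ge\frac1{4MJ\rho}\ge\eta,\qquad\text{where }\eta=s^{-17}/4.$$
Fix all randomness except $x=x_{g,u}$, $Q=Q_{j,u}$ and the fresh bits for slot $u$, in a way that preserves this gap. Write $v$ for the content of slot $u$. The parts of the table that are not constant are the following:

- the segments $Y_{g',j}$ with $g'<g$, which are affine in $Q$;
- the segments $Y_{g,j'}$ with $j'<j$, which are affine in $w_{<I}(x)$;
- the segment $Y_{g,j}$, which is affine in $v$.

Hence membership of the table in $R$ is computed by an $R$-circuit $T(w_{<I}(x),Q,v)$ of constant depth and size $\mathrm{poly}(s)$. This circuit never needs to decide membership in $H_I$.

The two hybrids coincide when $x\notin H_I$. When $x\in H_I$, the value $v$ is uniform in one and equals $Qw_I(x)$ in the other. So there is a subset of $H_I$, of probability at least $\eta/2$, on which $T$ distinguishes these two cases with advantage at least $\eta/2$.

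Apply Lemma 5 with $\alpha=\eta/2$, recalling that $2^h=s$, and verify the entries of the list. After fixing the randomness by averaging, we obtain a solver that solves a subset of $H_I$ of probability at least $\eta/4\ge s^{-18}$. Our bounds on its size and depth do not depend on $c_1$. Choose $c_1$ large enough to make it basic. This contradicts (1). ∎

### 5.3 The Reduction

*Proof of Theorem 6.* Fix a distribution $D$, and take the solvers of Lemma 6. We build an $R$-circuit that keeps a value and a flag "known" for each gate. Initially no gate is known.

In one round, it does the following for all dyadic intervals $I$ in parallel. If every gate before $I$ is known, it runs $S_I$ and verifies the answer. If the answer is correct, it records these values and marks them as known. A round has constant depth and polynomial size, and known values are always correct.

By Markov's inequality, with probability at least $1/2$ over $x\sim D$, at most $2An$ intervals are unsolved. Fix such an $x$. Starting from $[s]$, split each unsolved interval in half until all pieces are solved. Every split uses a different unsolved interval, so there are at most $2An+1$ pieces. After $r$ rounds, the first $r$ pieces are known. Therefore $O(n)$ rounds give a circuit that always outputs $f(x)$ or "?", and outputs $f(x)$ with probability at least $1/2$ under $D$.

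Apply this with $D$ uniform on $\{0,1\}^n$, then with $D$ uniform on the inputs still unanswered, and so on. After at most $n+1$ steps every input is answered. Run these circuits in parallel and output any answer other than "?". ∎

**Corollary 2.** *If $\mathsf{MCSP}\in\mathsf{TC}^0$, then every language in $\mathsf{P/poly}$ has threshold circuits of polynomial size and depth $O(n)$. If $\mathsf{MCSP}\in\mathsf{NC}$, then every such language has ordinary circuits of polynomial size and depth $n\cdot\mathrm{polylog}(n)$.*

*Proof.* Replace each oracle gate in Theorem 6 by a circuit for $\mathsf{MCSP}$. For the second statement, also expand the unbounded fan-in gates in logarithmic depth. ∎

## 6 Distribution-Free Learning and Refutation

### 6.1 Agnostic Learning from Kolmogorov Complexity

**Theorem 7.** *Fix an additive system and $t(N)=N^d$ with $d\ge2$. With an oracle for $\mathsf{MK}^t\mathsf{P}$, circuits of size $s\ge n$ are agnostically learnable under every distribution in time $\mathrm{poly}(s,1/\varepsilon)$. If $\mathsf{MK}^t\mathsf{P}\in\mathsf{BPP}$, then no oracle is needed and the hypothesis is an ordinary circuit.*

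*Proof.* **Weak learning.** Put $\alpha=\varepsilon/2$ and $m=\lceil s/\alpha\rceil^3$. Suppose a size-$s$ circuit $C$ has $\mathbb E[b^*C(x)^*]\ge\alpha$. Let $e$ be its number of errors on $m$ examples, and let $H$ be the binary entropy function. By concavity,
$$\mathbb E\log\binom me\le mH\!\left(\frac{1-\alpha}2\right)\le m\left(1-\frac{\alpha^2}2\right).$$
By Lemma 2, the hypothesis of Lemma 4 holds with $\Gamma=m\alpha^2/4$. Divide the resulting predictor by $2N$. This gives an efficiently samplable function $G$ with values in $[-1,1]$, whose expected correlation with the label is at least $\gamma=\alpha^2/(4N)$. With probability at least $\gamma/2$, its correlation is at least $\gamma/2$.

**Boosting.** We use the relabeling method of [KK09, Fel10]. Maintain $p\colon\{0,1\}^n\to[-1,1]$, initially zero. For a function $G$, let
$$\Delta(G)=\mathbb E[(b^*-p(x))G(x)].$$
Relabel each example by a bit that equals one with probability $\frac12+\frac14(b^*-p(x))$. The correlation of $G$ with the new label is $\Delta(G)/2$.

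In each round, sample $\mathrm{poly}(1/\gamma)$ weak predictors from relabeled examples, and add the candidate $-\operatorname{sgn}p$, where $\operatorname{sgn}0=1$. Estimate $\Delta$ for each candidate to within $\gamma/4$. If some candidate $G$ has estimate at least $\gamma/2$, replace $p$ by $p+\gamma G/4$, truncated to $[-1,1]$. Otherwise stop, and predict according to $\operatorname{sgn}p$.

An update has $\Delta(G)\ge\gamma/4$, so it lowers $\mathbb E(b^*-p(x))^2$ by at least $\gamma^2/16$. There are therefore at most $16/\gamma^2$ updates. Polynomially many samples make all sampling and estimation steps succeed together with probability at least $0.9$.

At termination every candidate has $\Delta<\gamma$. Hence every size-$s$ circuit has $\Delta(C^*)<\varepsilon$, since otherwise some weak predictor would have $\Delta\ge\gamma$. Using also $\Delta(-\operatorname{sgn}p)<\gamma\le\varepsilon$, we get
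$$\mathbb E[b^*C(x)^*]\le\mathbb E|p(x)|+\varepsilon\le\mathbb E[b^*\operatorname{sgn}p(x)]+2\varepsilon.$$
So the error of the hypothesis exceeds that of $C$ by at most $\varepsilon$.

Finally, suppose $\mathsf{MK}^t\mathsf{P}\in\mathsf{BPP}$. Amplify the algorithm until one random string is correct on all queries of the relevant lengths with probability $0.9$. Use that string in the learner and hardwire it into the hypothesis. ∎

### 6.2 Learning and Refutation from Circuit Size

**Theorem 8.** *Let $n\le s\le2^n$. With an oracle for $\mathsf{MCSP}$, circuits of size $s$ are PAC learnable under every distribution from $s\cdot\mathrm{poly}(n,1/\varepsilon)$ examples in time $\mathrm{poly}(2^n,1/\varepsilon)$.*

*Proof.* Take $m=\lceil16s\log s\rceil$ examples and put $y_j=(j,x_j)$. These strings are distinct and have length $O(n)$. By Lemma 3, random labels have expected cost at least $m/(4\log s)$, while the true labels cost at most $2s\le m/(8\log s)$.

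Lemma 4 gives an integer-valued predictor $G$ with expected correlation at least $1/(4\log s)$. By Lemma 3(3), $|G|\le B$ for an integer $B=O(n)$. Choose a uniform half-integer $\theta\in[-B,B]$. Then $\operatorname{sgn}(G(x)-\theta)$ has mean $G(x)/B$, so this hypothesis has expected advantage $\Omega(1/n^2)$.

Sampling $\mathrm{poly}(n)$ such hypotheses and testing them gives a weak learner that uses $s\cdot\mathrm{poly}(n)$ examples. All its queries have length $2^{O(n)}$. Apply Fact 2. ∎

Feige's hypothesis [Fei02] concerns random 3-CNF formulas of any sufficiently large constant clause density. It says that no polynomial-time algorithm refutes most of them while never refuting a satisfiable formula. The next result proves Theorem 4. It needs only the signs of the literals to be random.

**Theorem 9.** *There is a randomized polynomial-time algorithm with an $\mathsf{MCSP}$ oracle that behaves as follows on 3-CNF formulas with $v$ variables and at least $768v$ clauses. It never refutes a satisfiable formula. For every choice of the variables in the clauses, if the signs are uniform and independent, it refutes with probability $1-o(1)$.*

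*Proof.* Round $v$ up to a power of two $v'$, and put $\mu=64v'$. Divide the first $6\mu\le768v$ clauses into $\mu$ groups of six. For each group $j$ and literal position $i\in[18]$, form the example
$$y_{j,i}=(j,\ i,\ \text{the names of the 18 variables of group }j).$$
Label it by the sign of that literal. There are $m=18\mu$ distinct examples, each of length $O(\log v)$. So $\Phi=\Phi_{\mathsf{CC}}(\bar y,b)$ can be computed in polynomial time with the oracle. Put $W=\mu/\log\mu$, and refute if $\Phi>17.5W$.

**Satisfiable formulas.** A satisfying assignment excludes one of the eight sign patterns of each clause. Since $7^6<2^{17}$, the signs of a group are determined by 17 bits together with the values of its 18 variables.

By Fact 1, these 17 bits can be computed from $j$ with $(17+o(1))W$ gates. The 18 values can be computed from the variable names with
$$(18+o(1))\frac{v'}{\log v'}=\left(\frac{18}{64}+o(1)\right)W$$
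gates. Decoding the requested sign takes $O(1)$ more. Lemma 3(2) gives $\Phi<17.5W$ for large $v$, whatever the random choices. For the finitely many smaller values of $v$, the algorithm declines to refute.

**Random signs.** Every labeling is computed by 18 functions of $j$ and a selector of constant size. So $\Phi\le U$ always holds, for some $U=(18+o(1))W$. Lemma 3(1) gives $\mathbb E\,\Phi\ge(18-o(1))W$. The nonnegative variable $U-\Phi$ thus has expectation $o(W)$. By Markov's inequality, $\Pr[\Phi\le17.5W]=o(1)$. ∎

## 7 Open Problems and Further Research Directions

**• Constant Depth for $\mathsf{MCSP}$.** The question of [OS17] remains open in its original form. It would follow from a version of Lemma 3 whose truth tables have length $\mathrm{poly}(m,n)$ and are computable in $\mathsf{TC}^0$. The obstacle is to read a whole example out of a minimum circuit without copying that circuit. Reducing the depth in Theorem 6 to $n^{1-\varepsilon}$ would be a first step.

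**• Weaker Natural Properties.** Does Theorem 6 hold for properties that are useful only against size $2^{\delta\ell}$?

**• Other Programming Systems.** Can additivity be removed from Theorems 5 and 7?

**• Online Learning.** The predictor of Lemma 4 uses examples that come after the one being predicted. Does an algorithm for $\mathsf{MK}^t\mathsf{P}$ give an efficient mistake-bounded learner for circuits?
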